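\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{The Bit Complexity of Decentralised Non-Parametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares regression in a Hilbert space by a network of $n$ agents that hold $m$ i.i.d.\ samples each. We ask how many bits they must exchange for every agent to reach the optimal statistical rate for all $N=nm$ samples. Under source and capacity conditions with exponents $r\in[1/2,1]$ and $\gamma\in(0,1]$, the answer is
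\[
N^{\gamma/(2r+\gamma)}\,\big(N^{1/(2r+\gamma)}/m\;\vee\;1\big)^{\gamma(2r-1)}
\]
bits per agent, up to a factor $\log^2N$. This holds on every connected graph, for every $m\ge1$, and whatever the dimension of the inputs. The lower bound covers interactive randomised protocols. The formula shows that a ``big data'' threshold belongs to the problem itself and not only to particular algorithms. Above the threshold, the number of bits needed is the effective dimension. Below it, if $r>1/2$, not knowing the input distribution costs a polynomial factor. More generally, we determine the minimax excess risk for every budget of bits, up to logarithms of the budget.
\end{abstract}

\section{Introduction}

Agents that learn from a common distribution hold similar information, and the similarity grows with the size of their local datasets. One therefore expects local data to be a substitute for communication. Richards and Rebeschini \cite{RR19} gave this expectation a precise form in decentralised non-parametric regression. They showed that Distributed Gradient Descent gives each of $n$ agents the optimal rate for all $N=nm$ samples, provided $2r+\gamma>2$ and $m\ge n^{(2r+2+\gamma)/(2r+\gamma-2)}$. They also found a ``big data'' threshold on $m$ beyond which the network no longer affects the number of iterations.

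Two questions remain after their work. First, their threshold comes from an upper bound for one algorithm, so it is unclear whether the problem itself has one. Second, each of their messages is an element of an infinite-dimensional space, so it is unclear how much information has to travel.

Richards, Rebeschini and Rosasco \cite{RRR20} made the messages finite by using random features \cite{RuRo17}. Their method sends at least $N$ real numbers over each edge, and needs $r+\gamma>1$ and $m\gtrsim n^{2r/\gamma}$, among other conditions. Recent work on other losses also relies on a data-independent feature map \cite{CWLZ26}. Nystr\"om methods and related sketches reduce the number of parameters to the effective dimension \cite{RCR15,LC18}, but their basis is made of data points, which would have to be transmitted.

Minimax theory under a budget of bits is well developed when a central server estimates a function in a \emph{known} basis, such as a wavelet basis \cite{ZL18,SvZ20,CW22,ZS22,YGH25}. Source and capacity conditions are of a different nature. They measure smoothness in the eigenbasis of the covariance operator, which no agent knows and which each agent estimates differently. Bit complexity has also been studied for worst-case least squares \cite{VWW20,G24}, where it grows with the ambient dimension.

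\subsection{Contributions}

We answer both questions in the statistical setting of \cite{RR19}, for $r\in[1/2,1]$. We determine, up to logarithms, the number of bits needed for the optimal rate (Theorem \ref{thm:main}) and the minimax risk for every budget (Theorem \ref{thm:general}). There is no condition on the graph beyond connectivity, and no lower bound on $m$ is required. For $r>1/2$ the problem does have a threshold, at $m=n^{1/(2r+\gamma-1)}$. To our knowledge these are the first matching bounds on communication under source and capacity conditions with an unknown input distribution.

Most of the work lies in the upper bound. Our protocol alternates between two operations. In the first, all agents agree exactly on a noisy copy of one agent's estimate, each using its own inputs to decode a short message. In the second, the network corrects this common function within a small random feature space.

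The components have precedents. Decoding with side information goes back to Wyner and Ziv \cite{WZ76}, and has been used for finite-dimensional mean estimation \cite{MST21}. We use the Poisson matching lemma of Li and Anantharam \cite{LA21}, a form of correlated sampling \cite{BR14}. Gaussian random features appear in \cite{MM12}, and the symmetry argument that controls their average appears in \cite{J20}. Our finite-dimensional solver combines ideas from \cite{FGKS15,ABH17}. Our results concern bits only: the protocol is not computationally efficient, and we do not optimise its runtime.

Section \ref{sec:setup} defines the problem. Sections \ref{sec:main} and \ref{sec:general} state and discuss the two theorems, and Section \ref{sec:future} lists open questions. Appendix \ref{app:remarks} collects remarks, Appendix \ref{app:scheme} describes the protocol and reduces its analysis to three propositions, and Appendix \ref{app:proofs} gives the proofs.

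\section{Setup}\label{sec:setup}

\subsection{Learning problem: least squares over a network}

Let $H$ be a separable infinite-dimensional Hilbert space, identified with $\ell^2$ through an orthonormal basis $(e_i)$ known to all agents. This covers kernel regression, as well as linear regression in any finite dimension. Let $\rho$ be an unknown distribution of $(x,y)\in H\times\R$ with $\|x\|\le1$, and let $\rho_X$ be the law of $x$. The agents are the $n$ nodes of a connected graph $G=(V,E)$. Agent $v$ holds a set $\mathbf z_v$ of $m$ samples, and the $N=nm$ samples are i.i.d.\ from $\rho$. Each agent must output a function $\hat f_v$ with small excess risk
\[
\mathcal E(\hat f_v)-\inf_{\omega\in H}\mathcal E(f_\omega),\qquad\text{where}\quad \mathcal E(f)=\int(f(x)-y)^2\,d\rho,\quad f_\omega=\ip{\omega}{\cdot}.
\]

\paragraph{Notation}
We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. The covariance operator on $H$ is $T=\E[x\otimes x]$, and $L$ is the integral operator on $L^2(\rho_X)$ with kernel $\ip{x}{x'}$. The two have the same non-zero eigenvalues. We write $\|a\|_W^2=\ip{a}{Wa}$, and use $\vee,\wedge$ for maximum and minimum. The constants $c,C>0$ may change from line to line and depend only on the parameters in the following assumptions.

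\subsection{Assumptions}

We use the assumptions of \cite{RR19}, with the range of $r$ used in \cite{RRR20}.

\begin{assumption}[Moments]
There are $M>0$ and $\nu\ge1$ with $\E[y^{2j}\mid x]\le\nu\, j!\,M^j$ for all $j\in\mathbb N$.
\end{assumption}
\begin{assumption}[Source]
There are $r\in[1/2,1]$ and $R>0$ such that $\omega\mapsto\mathcal E(f_\omega)$ has a minimiser $\omega_\star=T^{r-1/2}\omega_0$ with $\|\omega_0\|\le R$.
\end{assumption}
\begin{assumption}[Capacity]
There are $\gamma\in(0,1]$ and $c_\gamma>0$ with $\mathcal N(\mu):=\Tr(T(T+\mu)^{-1})\le c_\gamma\mu^{-\gamma}$ for all $\mu>0$.
\end{assumption}

Put $f_\star=f_{\omega_\star}$. The source condition is equivalent to $\|L^{-r}f_\star\|_\rho\le R$, and it implies $\|\omega_\star\|\le R$. The residual $y-f_\star(x)$ is orthogonal to the closure $\overline H_\rho$ of $\{f_\omega\}$ in $L^2(\rho_X)$. Hence the excess risk of any $f\in\overline H_\rho$ is $\|f-f_\star\|_\rho^2$.

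Let $\mathcal P$ be the class of distributions that satisfy the assumptions with fixed parameters. With unlimited communication the minimax rate over $\mathcal P$ is $N^{-\alpha}$ \cite{CDV07}, where
\[
\alpha=2r/(2r+\gamma).
\]

\subsection{Algorithms: protocols with a budget of bits}

The agents know $G$, $m$ and the parameters of $\mathcal P$. They share public randomness that is independent of the data. A \emph{protocol} fixes a finite sequence of directed edges, and one bit is sent along each in turn. Each bit, and each output $\hat f_v$, may depend on the public randomness, on the agent's own data and on the bits the agent has received so far. The protocol has \emph{budget} $b$ if it sends at most $nb$ bits in total. The minimax risk is
\[
\mathcal R_G(m,b)=\inf_{\text{budget }b}\ \sup_{\rho\in\mathcal P}\ \max_{v\in V}\ \Big\{\E[\mathcal E(\hat f_v)]-\inf_{\omega\in H}\mathcal E(f_\omega)\Big\}.
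\]

\section{Main result: optimal statistical rates with the fewest bits}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ be any connected graph on $n$ nodes, let $m\ge1$, and set
\[
B=B(n,m)=\underbrace{N^{\gamma/(2r+\gamma)}}_{\text{Effective dimension}}\times\Big(\frac{N^{1/(2r+\gamma)}}{m}\vee1\Big)^{\gamma(2r-1)}.
\]
\begin{enumerate}
\item[(a)] There is a protocol that sends at most $CB\log^2N$ bits over each edge of a spanning tree of $G$, uses no other edge, and satisfies, for all $\rho\in\mathcal P$ and $v\in V$,
\[
\E[\mathcal E(\hat f_v)]-\inf_{\omega\in H}\mathcal E(f_\omega)\le C\,N^{-2r/(2r+\gamma)}.
\]
\item[(b)] For every $C'>0$ there are $c',n_0>0$, depending only on $C'$ and the parameters of $\mathcal P$, such that if $n\ge n_0$ and $\mathcal R_G(m,b)\le C'N^{-2r/(2r+\gamma)}$, then $b\ge c'B$.
\end{enumerate}
\end{theorem}

The total communication needed is thus $nB$, up to logarithms, whatever the topology. The risk bound has no logarithmic factor. The condition $n\ge n_0$ in (b) is unavoidable, because a bounded number of agents reach the optimal rate without communicating.

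\subsection{The big data threshold}

The second factor of $B$ decreases with $m$ and equals one exactly when
\begin{equation}\label{eq:threshold}
m\ge N^{1/(2r+\gamma)},\qquad\text{equivalently}\qquad m\ge n^{1/(2r+\gamma-1)}.
\end{equation}
If $T$ were known, about $N^{\gamma/(2r+\gamma)}$ bits would suffice for every $m$ (Appendix \ref{app:remarks}). The second factor is therefore the price of not knowing $T$. Above the threshold, an agent's own inputs are as useful as knowledge of $T$. Below it, for $r>1/2$, every protocol has to make up for the missing samples with extra bits. For example, when $r=\gamma=1$ the cost falls from $N^{2/3}$ bits at $m=1$ to $N^{1/3}$ bits at $m=N^{1/3}$, and stays there.

The exponent in \eqref{eq:threshold} also appears in the sufficient condition of Lin and Cevher \cite{LC20} for averaging local estimators. Theorem \ref{thm:main} shows that it marks a transition for all protocols. The condition becomes milder as $r$ grows, unlike the condition $m\ge n^{2r/\gamma}$ that arises for Distributed Gradient Descent in \cite{RR19,RRR20}.

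\paragraph{Comparison to random features}
The method of \cite{RRR20} runs $N^{1/(2r+\gamma)}$ iterations with messages of $N^{(1+\gamma(2r-1))/(2r+\gamma)}$ real numbers. The product is at least $N$. Its hypotheses imply \eqref{eq:threshold}, and then $B\le\sqrt N$. For any $m$ we have $B\le N^{2r\gamma/(2r+\gamma)}$. So, up to logarithms, our entire protocol costs an edge no more than one of those messages, and polynomially less if $\gamma<1$.

\section{General result: the minimax risk for every budget}\label{sec:general}

Theorem \ref{thm:main} locates the end point of a trade-off curve. The next result gives the whole curve.

\begin{theorem}\label{thm:general}
Let
\[
\Psi(b)=N^{-\alpha}+\min\{m^{-\alpha},\,\psi(b)\},\qquad \psi(b)=b^{-2r/\gamma}+\frac{b^{-1/\gamma}}{m^{2r-1}}.
\]
For every connected graph $G$, every $m\ge1$ and every $b\ge3$,
\[
c\,\Psi(b)\ \le\ \mathcal R_G(m,b)\ \le\ C\,\Psi(b/\log^2b).
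\]
The upper bound is attained with at most $b$ bits on each edge of a spanning tree.
\end{theorem}

The terms $N^{-\alpha}$ and $m^{-\alpha}$ are the rates with free communication and with none. The term $b^{-2r/\gamma}$ is the error of describing the target with $b$ bits when $T$ is known, a metric entropy bound of the kind given in \cite{ZDJW13}.

The term $b^{-1/\gamma}m^{1-2r}$ is new. An agent may see none of the directions whose variance is below $1/m$. The source condition allows $\omega_\star$ to have squared norm of order $m^{1-2r}$ in those directions. The agent cannot exploit the smoothness of that part, and has to receive it as an arbitrary vector of that norm.

As the budget grows, the risk passes through up to four phases. Communication does not help until $b\approx m^{\gamma/(2r+\gamma)}$. The risk then decays as $b^{-2r/\gamma}$. From $b\approx m^\gamma$ onwards it decays as $b^{-1/\gamma}$. It stops decreasing at $b\approx B$. Condition \eqref{eq:threshold} says that the optimal rate is reached before the third phase begins.

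\section{Future directions}\label{sec:future}

\paragraph{Computation and runtime}
Our agreement step searches a very large codebook, and our solver passes through the agents sequentially. We do not know whether the optimal number of bits is compatible with polynomial time, or with a linear speed-up in the sense of \cite{RR19}.

\paragraph{Other source conditions}
The proof of the lower bound also works for $r>1$, but the upper bound uses $r\le1$. We do not know the rate for $r>1$, and we do not treat $r<1/2$.

\paragraph{Logarithms and adaptation}
One factor $\log N$ comes from numerical precision and the other from the number of stages. Removing them, and adapting to unknown $r$ and $\gamma$, are open problems.

\appendix

\section{Remarks}\label{app:remarks}

\paragraph{Known covariance}
Let $\lambda=N^{-1/(2r+\gamma)}$. If $T$ is known, so are the normalised eigenfunctions $\varphi_i$ of $L$ with eigenvalue at least $\lambda$. There are at most $2\mathcal N(\lambda)$ of them. The agents can average $y\varphi_i(x)$ along a spanning tree, with $O(\log N)$ bits per number, and output the resulting series. Its squared bias is at most $R^2\lambda^{2r}$ and its variance is at most $2\nu M\mathcal N(\lambda)/N$. So $O(N^{\gamma/(2r+\gamma)}\log N)$ bits per edge give the optimal rate.

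\paragraph{White noise}
For $z\in\R^{\mathbb N}$ and $x\in H$, put $z(x)=\sum_iz_ix_i$ if the series converges, and $z(x)=0$ otherwise. A \emph{white noise} $g$ is a sequence of independent standard Gaussians. For each $x$ its series converges almost surely, and $\E[g(x)g(x')]=\ip{x}{x'}$. As a function, $g$ is a centred Gaussian element of $L^2(\rho_X)$ with covariance $L$, and it lies in $\overline H_\rho$ almost surely. Our predictors are built from white noises and elements of $H$. They therefore lie in $\overline H_\rho$, and their excess risk is their squared distance to $f_\star$.

\paragraph{Reduction to a path}
List the agents in the order in which a depth-first walk on a spanning tree first visits them. The walk crosses each tree edge twice. Routing messages between consecutive agents along the walk therefore loads each tree edge with the traffic of at most two consecutive pairs. It thus suffices to build protocols on a path.

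\section{Proof scheme}\label{app:scheme}

This appendix describes the protocol of Theorem \ref{thm:main}(a). We may assume that $N$ exceeds a large constant, since otherwise every agent can output zero.

\subsection{The protocol}

Set
\[
\lambda=N^{-1/(2r+\gamma)},\quad d=\lambda^{-\gamma},\quad\beta=\lambda\vee m^{-1},\quad\tau=\lambda^{2r}\beta^{1-2r},\quad m_0=m\wedge\lceil1/\lambda\rceil .
\]
Then $B=\tau^{-\gamma}$, $m_0\beta\ge1$, and
\begin{equation}\label{eq:params}
N^{-\alpha}=\lambda^{2r}=d/N=\tau\beta^{2r-1},\qquad d/N\le\tau\le\lambda\le\beta,\qquad d\le B\le N\lambda .
\end{equation}
The last inequality follows from $B\le\lambda^{-2r\gamma}$ and $(2r-1)(1-\gamma)\ge0$. Note that $d$ is a fixed positive power of $N$. For constants $A_0,A_1,A_2\ge1$ chosen below, put
\[
k=\lceil A_0B\rceil,\qquad\bar\beta=A_1\beta\log N,\qquad\mu_0=2A_2\beta .
\]

A \emph{sketch} is a map $\Phi(x)=k^{-1/2}(g_1(x),\dots,g_k(x))$, where the $g_i$ are independent public white noises. With it we associate the operator $S:\R^k\to L^2(\rho_X)$ given by $Sa=\ip{a}{\Phi(\cdot)}$.

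The stages are numbered downwards, $j=j_0,\dots,1$, where $j_0=\lceil\log_2N\rceil$. Stage $j$ starts from a function $f^{(j+1)}$ known to all agents, with $f^{(j_0+1)}=0$. It uses new public randomness. It also has its own \emph{block} of $m_0$ inputs $x_1,\dots,x_{m_0}$, all held by one agent called the leader. Let $T_0=m_0^{-1}\sum_ix_i\otimes x_i$.

\begin{enumerate}
\item \textbf{Fit.} The leader computes $(T_0+\mu_0)^{-1}m_0^{-1}\sum_if^{(j+1)}(x_i)\,x_i$ and projects it on the ball of radius $R$ in $H$. Call the result $u$.
\item \textbf{Agree.} The leader computes $\Delta^2=\bar\beta\ip{u}{(T_0+\bar\beta)^{-1}u}$ and the least power of two $s$ with $s^2\ge N^{-2}\vee\Delta^2/(k\log N)$. It broadcasts $s$ and a short string. From these and its own inputs, every agent recovers the same sequence $Z=u+s\xi$, where $\xi$ is a white noise.
\item \textbf{Refine.} Using a new sketch and new samples, the network computes and broadcasts $\hat a\in\R^k$. Every agent sets $f^{(j)}=Z+S\hat a$.
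\end{enumerate}
The output is $f^{(1)}$. Since $\Delta\le R$, we always have $1/N\le s\le2(R\vee1)$.

\subsection{Statistical analysis of a stage}

The first step turns an error in $L^2(\rho_X)$ into an error in $H$, at the cost of a factor $1/\mu_0$.

\begin{proposition}[Fit]\label{prop:fit}
If $f^{(j+1)}$ is independent of the block, then
\[
\E\|u-\omega_\star\|^2\le4R^2\mu_0^{2r-1}+\frac{\E\|f^{(j+1)}-f_\star\|_\rho^2}{2\mu_0},\qquad
\E\Delta^2\le4R^2\bar\beta^{2r-1}+2\E\|u-\omega_\star\|^2 .
\]
\end{proposition}

The second step is cheap because $u$ lies within $3\Delta$ of a low-dimensional subspace that each agent can compute alone. These subspaces differ from agent to agent, and the leader knows none of them.

\begin{proposition}[Agree]\label{prop:agree}
Step 2 can be carried out by broadcasting $Ck\log N$ bits, with the following properties. Given all the data and all earlier randomness, the leader's sequence is $Z=u+s\xi$ with $\xi$ a white noise. Every agent $v$ decodes a sequence $Z_v$ with $\E\|Z_v\|_\rho^4\le N^3$, and
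\[
\P(Z_v\ne Z\text{ for some }v)\le N^{3-A_1/18}.
\]
\end{proposition}

The third step turns the error in $H$ back into an error in $L^2(\rho_X)$, and gains a factor $\tau$. Put $K=\lceil25(2r+\gamma)/\gamma\rceil$.

\begin{proposition}[Refine]\label{prop:refine}
There are constants $A_0,A_2\ge1$ such that the following holds for $4\le\theta\le\sqrt d$. Suppose that all agents know $Z=u+s\xi$, where $\|u\|\le R$, $s\le2(R\vee1)$, and $\xi$ is a white noise given $(u,s)$. Using at most $8K(K+1)N/\theta$ samples independent of $(u,s,\xi)$, and $Ck\log N$ bits per edge, the agents can obtain a common $\hat a$ with $\|\hat a\|\le N^C$ and
\[
\E\|Z+S\hat a-f_\star\|_\rho^2\le A_2\big(\theta^2N^{-\alpha}+\tau\,\E\|u-\omega_\star\|^2+\tau k\,\E s^2\big).
\]
\end{proposition}

Because $\tau\le\beta$, the three steps together halve the error, up to an additive term of order $\theta^2N^{-\alpha}$.

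The difficulty in Proposition \ref{prop:refine} is that $k$ can be much larger than $d$. Fitting $k$ features to the noisy labels with the small penalty $\tau$ can incur variance $k/N$, which exceeds the optimal rate. We therefore denoise the labels first. Small groups of samples train \emph{teachers} with the larger penalty $\lambda$ and with independent sketches, and each teacher labels inputs held nearby. A single teacher is inaccurate, but its bias is of the optimal order, and its fluctuations average out when the whole network fits the teachers' labels.

\section{Proofs}\label{app:proofs}

Sections \ref{sec:fit}--\ref{sec:refine} prove the three propositions. Section \ref{sec:upper} deduces the upper bounds and Section \ref{sec:lower} proves the lower bounds. The three published inequalities that we use are stated in Section \ref{sec:tools}.

\subsection{Fitting}\label{sec:fit}

\begin{proof}[Proof of Proposition \ref{prop:fit}]
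We first show that, for $\mu\ge1/m_0$,
\begin{equation}\label{eq:resolvent}
\E\,\mu\ip{\omega_\star}{(T_0+\mu)^{-1}\omega_\star}\le2R^2\mu^{2r-1}.
\end{equation}
Related bounds appear in \cite{MR22}. The quadratic form on the left equals
\[
\min_{t\in\R^{m_0}}\ \Big\|\omega_\star-\frac1{m_0}\sum_it_ix_i\Big\|^2+\frac\mu{m_0}\sum_it_i^2 .
\]
Choose $t_i=\ip{w}{x_i}$ with $w=(T+\mu)^{-1}\omega_\star$. The average $m_0^{-1}\sum_it_ix_i$ has mean $Tw=\omega_\star-\mu w$ and variance at most $\ip{w}{Tw}/m_0$. So the expectation is at most
\[
\mu^2\|w\|^2+2\mu\ip{w}{Tw}\le2\mu\ip{\omega_\star}{(T+\mu)^{-1}\omega_\star}\le2R^2\mu^{2r-1},
\]
where the last step uses $0\le2r-1\le1$.

Before projection, the leader's vector differs from $\omega_\star$ by
\[
-\mu_0(T_0+\mu_0)^{-1}\omega_\star+(T_0+\mu_0)^{-1}\frac1{m_0}\sum_i(f^{(j+1)}-f_\star)(x_i)\,x_i .
\]
The squared norm of the first term is at most $\mu_0\ip{\omega_\star}{(T_0+\mu_0)^{-1}\omega_\star}$. Since $t/(t+\mu_0)^2\le1/(4\mu_0)$ for $t\ge0$, that of the second is at most $(4\mu_0m_0)^{-1}\sum_i(f^{(j+1)}-f_\star)(x_i)^2$. Projection does not increase the distance to $\omega_\star$, so \eqref{eq:resolvent} gives the first claim. The second follows from \eqref{eq:resolvent} and
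$\Delta^2\le2\bar\beta\ip{\omega_\star}{(T_0+\bar\beta)^{-1}\omega_\star}+2\|u-\omega_\star\|^2$.
\end{proof}

\subsection{Agreement}\label{sec:agree}

\begin{proof}[Proof of Proposition \ref{prop:agree}]
Let $T_v$ be the empirical covariance of all $m$ inputs of agent $v$. Let $\Pi_v$ be the projection on its eigenvectors with eigenvalue at least $2\bar\beta$.

\emph{The subspaces.} Let $\hat T$ be the empirical covariance of $m'\ge m_0$ inputs, and put $\delta=1/(m'\bar\beta)\le1/(A_1\log N)$. The operators
\[
X_i=\frac1{m'}(T+\bar\beta)^{-1/2}(x_i\otimes x_i-T)(T+\bar\beta)^{-1/2}
\]
satisfy $\|X_i\|\le\delta$ and $\sum_i\E X_i^2\preceq W:=\delta\,(T(T+\bar\beta)^{-1}+e_1\otimes e_1)$. Here $\delta\le\|W\|\le2\delta$ and $\Tr W/\|W\|\le2N$. By Lemma \ref{lem:bernstein} with $t=1/2$, outside an event of probability $16N^{1-A_1/18}$,
\begin{equation}\label{eq:sandwich}
\tfrac12(T+\bar\beta)\preceq\hat T+\bar\beta\preceq\tfrac32(T+\bar\beta).
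\end{equation}
Suppose \eqref{eq:sandwich} holds for $T_0$ and for every $T_v$. Then $\ip{w}{Tw}\ge\bar\beta\|w\|^2$ on the range of $\Pi_v$. Hence $\Pi_v$ has rank at most $2\mathcal N(\bar\beta)\le2c_\gamma B\le k$, as we take $A_0\ge2c_\gamma$. Moreover
\[
I-\Pi_v\preceq3\bar\beta(T_v+\bar\beta)^{-1}\preceq9\bar\beta(T_0+\bar\beta)^{-1}.
\]
So $u^\perp=(I-\Pi_v)u$ satisfies $\|u^\perp\|^2\le9\Delta^2\le9s^2k\log N$.

\emph{The code.} Condition on the data and on earlier randomness. On $\R^{\mathbb N}$ consider the Gaussian measures
\[
P=\mathrm N(u,s^2I),\qquad Q_v=\mathrm N(0,s^2I+R^2\Pi_v).
\]
Both are equivalent to $\mathrm N(0,s^2I)$, because $u\in H$ and $\Pi_v$ has finite rank. Let $\ell=\lceil8k\log_2N\rceil$, and let $\mathrm{Unif}$ be uniform on $\{0,1\}^\ell$. Use a public Poisson process as in Lemma \ref{lem:poisson}, with base measure $\mathrm N(0,s^2I)\times\mathrm{Unif}$.

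The leader selects the point $(Z,\iota)$ associated with $P\times\mathrm{Unif}$, and broadcasts $s$ and $\iota$. Thus $Z\sim P$. Agent $v$ selects the point $(Z_v,\iota)$ associated with the product of $Q_v$ and the point mass at $\iota$. Applying Lemma \ref{lem:poisson} to each possible value of $\iota$ gives
\begin{equation}\label{eq:match}
\P(Z_v\ne Z\mid Z,\iota)\le2^{-\ell}\,\frac{dP}{dQ_v}(Z).
\end{equation}

The density factorises over the range of $\Pi_v$ and its orthogonal complement. At $Z=u+s\xi$,
\[
\log\frac{dP}{dQ_v}(Z)=\frac{\Tr\Pi_v}2\log\Big(1+\frac{R^2}{s^2}\Big)+\Big[\frac{\|\Pi_vu+s\Pi_v\xi\|^2}{2(R^2+s^2)}-\frac{\|\Pi_v\xi\|^2}2\Big]+\frac{\|u^\perp\|^2}{2s^2}+\frac{\xi(u^\perp)}s .
\]
The bracket is at most $1/2$, by Cauchy--Schwarz and $\|u\|\le R$. The last term is a centred Gaussian of variance at most $9k\log N$, so it exceeds $k\log N$ with probability at most $N^{-k/18}$. Otherwise, since $s\ge1/N$, the whole expression is at most $7k\log N$ for large $N$, and \eqref{eq:match} is at most $N^{-k}$. A union bound over the agents, including the failures of \eqref{eq:sandwich}, gives the stated probability.

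\emph{The moment bound.} Whether or not decoding succeeds, $Z_v$ is one of $2^\ell$ points, each with conditional law $Q_v$. By Jensen's inequality, each such point $z$ satisfies $\E\exp\big(\|z\|_\rho^2/(4(s^2+R^2))\big)\le\sqrt2$. A union bound gives $\E\|Z_v\|_\rho^4\le C\ell^2\le N^3$.
\end{proof}

\subsection{Refinement}\label{sec:refine}

Call a random variable \emph{moderate} if, for some constant $C$, its $L^p$ norm is at most $C_pN^C$ for every $p<\infty$. Call it \emph{negligible} if its $L^p$ norm is at most $C_{p,p'}N^{-p'}$ for all $p,p'<\infty$. For vectors and matrices these terms refer to the norm. Sums, products and conditional expectations preserve both properties, and a moderate variable times a negligible one is negligible. Since $k\ge d$, the chi-squared tail bound shows that the indicator of $\{\|\Phi(x)\|^2>2\}$ is negligible, uniformly over $\|x\|\le1$.

\subsubsection{Sketches}

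For a sketch, write $\Sigma=S^*S$, $\Sigma_\mu=\Sigma+\mu$ and $L_\Phi=SS^*=k^{-1}\sum_ig_i\otimes g_i$. For $h\in L^2(\rho_X)$ put
\[
a_\mu(h)=\Sigma_\mu^{-1}S^*h,\qquad|h|_\mu^2=\ip{h}{(L_\Phi+\mu)^{-1}h}_\rho .
\]
Then $h-Sa_\mu(h)=\mu(L_\Phi+\mu)^{-1}h$, and spectral calculus gives
\begin{equation}\label{eq:ridge}
\|h-Sa_\mu(h)\|_\rho^2\le\|h\|_\rho^2\wedge\mu|h|_\mu^2,\qquad\|a_\mu(h)\|\le|h|_\mu,\qquad|Sa|_\mu\le\|a\| .
\end{equation}

\begin{lemma}\label{lem:sketch}
If $A_0$ is large enough, the following hold for all $\mu\in[\tau,1]$.
\begin{enumerate}
\item[(i)] $L_\Phi+\mu\succeq\frac12(L+\mu)$ with probability at least $1-e^{-ck}$.
\item[(ii)] $\E\Tr(\Sigma\Sigma_\mu^{-1})\le C\mu^{-\gamma}$. For an independent white noise $\xi$, also $\E|\xi|_\mu^2\le C\mu^{-\gamma}$.
\item[(iii)] For $\omega\in H$, the function $\epsilon_\omega=f_\omega-S\Phi(\omega)$ satisfies $\E\,\epsilon_\omega(x)^2\le2\|\omega\|^2/k$ for all $\|x\|\le1$, and $\E|\epsilon_\omega|_\mu^2\le C\|\omega\|^2\mu^{-\gamma}/k$. Moreover $\E|f_\omega|_\tau^2\le C\|\omega\|^2$.
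\end{enumerate}
\end{lemma}

\begin{proof}
The Gaussian elements $(L+\mu)^{-1/2}g_i$ have covariance of norm at most one and trace $\mathcal N(\mu)\le c_\gamma k/A_0$. Lemma \ref{lem:KL} with $t=ck$ gives (i).

On the event in (i), $(L_\Phi+\mu)^{-1}\preceq2(L+\mu)^{-1}$. We have $\Tr(\Sigma\Sigma_\mu^{-1})=\Tr(L_\Phi(L_\Phi+\mu)^{-1})$ and $\E L_\Phi=\E[\xi\otimes\xi]=L$. So this event contributes at most $2\mathcal N(\mu)$ to each expectation in (ii). Its complement contributes negligibly, because $1/\mu\le N$.

The Gaussian fourth-moment formula gives
\[
\E[\epsilon_\omega(x)\epsilon_\omega(x')]=k^{-1}\big(\|\omega\|^2\ip{x}{x'}+f_\omega(x)f_\omega(x')\big).
\]
This proves the pointwise bound. It also gives $\E[\epsilon_\omega\otimes\epsilon_\omega]\preceq2\|\omega\|^2L/k$, and the argument for (ii) then bounds $\E|\epsilon_\omega|_\mu^2$. Finally, $|f_\omega|_\tau\le\|\Phi(\omega)\|+|\epsilon_\omega|_\tau$ by \eqref{eq:ridge}, and $\tau^{-\gamma}\le k$.
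\end{proof}

\subsubsection{Ridge regression in a constant number of passes}

Fix a sketch, a penalty $\mu\in[\tau,1]$ and an integer $q$ with $\sqrt d/\mu\le q\le N$. Let $\phi=\Phi\mathbf 1\{\|\Phi\|^2\le2\}$ and $\eta=d^{-1/4}$. The \emph{solver} starts at $a_0=0$ and runs $K$ rounds. Round $i=0,\dots,K-1$ uses a new labelled batch $(x_t,z_t)_{t\le q}$ and a new unlabelled batch $(x_t')_{t\le q}$. It computes
\begin{align*}
\Gamma_i&=\frac1q\sum_{t=1}^q\big(z_t-\ip{a_i}{\phi(x_t)}\big)\phi(x_t)-\mu a_i,\\
w_0&=0,\qquad w_t=w_{t-1}+\eta\big(\Gamma_i-\ip{w_{t-1}}{\phi(x'_t)}\phi(x'_t)-\mu w_{t-1}\big),\qquad a_{i+1}=a_i+w_q .
\end{align*}
After each sample, every stored coordinate is rounded to a multiple of $N^{-C}$ and clipped to $[-N^C,N^C]$, for a large constant $C$. The output is $\hat a=a_K$.

Each batch is processed in path order. The solver therefore sends $O(k\log N)$ bits over each edge that lies between its first and last sample, and none elsewhere. Its output does not depend on how the samples are divided among the agents.

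\begin{lemma}\label{lem:solver}
Let the sketch be measurable for a $\sigma$-field $\mathcal F$. Suppose that, given $\mathcal F$, the $2K$ batches are independent, the labelled ones are identically distributed, and the inputs within each batch are i.i.d.\ from $\rho_X$. Suppose that the labels are moderate, that $\E z_t^2\le N$, and that $\E[z_t\Phi(x_t)\mid\mathcal F]=S^*h$ for an $\mathcal F$-measurable $h$. Put
\[
a=a_\mu(h),\qquad\Xi=\frac1q\sum_{t=1}^q\big(z_t-Sa(x_t)\big)\Phi(x_t)-\mu a .
\]
Then $\E[\Xi\mid\mathcal F]=0$, and
\[
\E\|\hat a-a\|_{\Sigma_\mu}^2\le C\,\E\|\Xi\|_{\Sigma_\mu^{-1}}^2+CN^{-4},\qquad\E\big\|\E[\hat a\mid\mathcal F]-a\big\|^2\le CN^{-4}.
\]
\end{lemma}

\begin{proof}
The identity $\E[\Xi\mid\mathcal F]=0$ restates the definition of $a$.

\emph{Rounding and truncation.} All updates are affine. The map $w_{t-1}\mapsto w_t$ is non-expansive, $\Gamma_i$ is $3$-Lipschitz in $a_i$, and $K$ is constant. So the exact iterates are bounded by a fixed power of $N$ times the largest absolute label, and rounding errors are amplified by at most a fixed power of $N$. If the precision exponent is large enough, the event that clipping occurs has a negligible indicator, and outside it rounding changes the output by at most $N^{-2}$. We may thus assume exact arithmetic.

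Define
\[
\tilde\Sigma=\E[\phi(x)\phi(x)^\top\mid\mathcal F],\qquad W=\tilde\Sigma+\mu,\qquad\tilde a=W^{-1}\E\Big[\frac1q\sum_tz_t\phi(x_t)\Bigm|\mathcal F\Big],
\]
and define $\tilde\Xi$ like $\Xi$, with $(\phi,\tilde a)$ in place of $(\Phi,a)$. Since $1/\mu\le N$, the differences $W-\Sigma_\mu$, $W^{-1}-\Sigma_\mu^{-1}$, $\tilde a-a$ and $\tilde\Xi-\Xi$ are negligible. It suffices to prove the two bounds for $W,\tilde a,\tilde\Xi$. From now on we condition on $\mathcal F$.

\emph{Inner loop.} Condition also on $\Gamma=\Gamma_i$. The error $\delta_t=w_t-W^{-1}\Gamma$ satisfies
\[
\delta_t=(I-\eta W)\delta_{t-1}+\eta\big(\tilde\Sigma-\phi(x'_t)\phi(x'_t)^\top\big)w_{t-1}.
\]
The last term is a martingale difference with conditional second moment at most $2\eta^2\|w_{t-1}\|_W^2$. Also $\|W(I-\eta W)^{2l}\|\le1/(\eta(l+1))$ for $l\ge0$. With $D=\max_{t\le q}\E\|\delta_t\|_W^2$, orthogonality of the differences gives
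\[
\E\|\delta_t\|_W^2\le e^{-2\eta\mu t}\|\Gamma\|_{W^{-1}}^2+4\eta(1+\log q)\big(\|\Gamma\|_{W^{-1}}^2+D\big).
\]
For large $N$ this implies $D\le2\|\Gamma\|_{W^{-1}}^2$. Since $\eta\mu q\ge d^{1/4}$, we obtain
\begin{equation}\label{eq:inner}
\E\|\delta_q\|_W^2\le Cd^{-1/4}\log N\,\|\Gamma\|_{W^{-1}}^2,\qquad\E\delta_q=-(I-\eta W)^qW^{-1}\Gamma .
\end{equation}

\emph{Outer loop.} Let $b_i=a_i-\tilde a$. Let $\hat\Sigma_i$ and $\tilde\Xi_i$ be the empirical second moment of $\phi$ and the value of $\tilde\Xi$ on the $i$-th labelled batch. With $U_i=\tilde\Xi_i+(\tilde\Sigma-\hat\Sigma_i)b_i$, we have
\[
\Gamma_i=U_i-Wb_i,\qquad b_{i+1}=W^{-1}U_i+\delta_q .
\]
Here $\E U_i=0$. From $\|\phi\|_{W^{-1}}^2\le2/\mu$ we get
\[
\E\|(\tilde\Sigma-\hat\Sigma_i)b_i\|_{W^{-1}}^2\le\frac2{q\mu}\E\|b_i\|_W^2\le2d^{-1/2}\,\E\|b_i\|_W^2 .
\]
Together with \eqref{eq:inner}, this gives, for large $N$,
\[
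\E\|b_{i+1}\|_W^2\le6\,\E\|\tilde\Xi\|_{W^{-1}}^2+d^{-1/5}\,\E\|b_i\|_W^2,\qquad\E b_{i+1}=(I-\eta W)^q\,\E b_i .
\]
By Cauchy--Schwarz, $\|b_0\|_W^2=\|\tilde a\|_W^2\le q^{-1}\sum_t\E[z_t^2\mid\mathcal F]$, which has mean at most $N$. Finally, $d^{-K/5}\le N^{-5}$ and $\|(I-\eta W)^q\|\le\exp(-d^{1/4})$. Iterating and averaging over $\mathcal F$ proves both bounds.
\end{proof}

\subsubsection{Teachers}

Let $q_1=\lceil B/(\lambda\theta)\rceil$. A \emph{teacher} is the function $F=S\hat a$ produced by the solver with its own sketch, the true labels, penalty $\lambda$ and batch size $q_1$. This batch size is admissible by \eqref{eq:params} and $4\le\theta\le\sqrt d$. Let $\bar F=\E F$.

\begin{lemma}\label{lem:teacher}
We have
\[
\|\bar F-f_\star\|_\rho^2\le CN^{-\alpha},\qquad\E\|F-\bar F\|_\rho^2\le\frac{C\theta\lambda d}B,\qquad\sup_{\|x\|\le1}\operatorname{Var}F(x)\le\frac{C\theta d}B .
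\]
\end{lemma}

\begin{proof}
The coordinates of $\Phi$ lie in $\overline H_\rho$, so Lemma \ref{lem:solver} applies with $\mathcal F=\sigma(\Phi)$, $h=f_\star$ and $a=a_\lambda(f_\star)$. Let $\omega=T(T+\lambda)^{-1}\omega_\star$. Then $\|\omega\|\le R$, and $f_\star-f_\omega=\lambda(L+\lambda)^{-1}f_\star$ has norm at most $R\lambda^r$.

\emph{Error due to the sketch.} Almost surely $S^*(f_\star-f_\omega)=\Phi(T(\omega_\star-\omega))=\lambda\Phi(\omega)$. Applying $\Sigma_\lambda^{-1}S^*$ to $f_\star=S\Phi(\omega)+\epsilon_\omega+(f_\star-f_\omega)$ gives
\[
a=\Phi(\omega)+a_\lambda(\epsilon_\omega),\qquad f_\omega-Sa=\epsilon_\omega-Sa_\lambda(\epsilon_\omega).
\]
By \eqref{eq:ridge} and Lemma \ref{lem:sketch}(iii),
\begin{equation}\label{eq:t1}
\E\|a-\Phi(\omega)\|^2\le Cd/B,\qquad\E\|Sa-f_\omega\|_\rho^2\le C\lambda d/B .
\end{equation}
In particular $\E\|Sa-f_\star\|_\rho^2\le C\lambda$.

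\emph{Error due to the samples.} Given $\Phi$, the vector $\Xi$ is a centred average of $q_1$ i.i.d.\ terms. We have $\E[(y-f_\star(x))^2\mid x]\le C$, and $\|\Phi(x)\|^2_{\Sigma_\lambda^{-1}}\le2/\lambda$ up to a negligible term. Hence
\[
q_1\,\E\|\Xi\|^2_{\Sigma_\lambda^{-1}}\le\E\big[(y-Sa(x))^2\|\Phi(x)\|^2_{\Sigma_\lambda^{-1}}\big]\le C\,\E\Tr(\Sigma\Sigma_\lambda^{-1})+\frac C\lambda\,\E\|Sa-f_\star\|_\rho^2+1\le Cd .
\]
Lemma \ref{lem:solver} now gives
\begin{equation}\label{eq:t2}
\E\|S(\hat a-a)\|_\rho^2+\lambda\,\E\|\hat a-a\|^2\le C\theta\lambda d/B .
\end{equation}

\emph{Variances.} Since $\E\|F-\bar F\|_\rho^2\le\E\|F-f_\omega\|_\rho^2$, the second claim follows from \eqref{eq:t1} and \eqref{eq:t2}. For the third, write
\[
F(x)-f_\omega(x)=\ip{\hat a-\Phi(\omega)}{\Phi(x)}-\epsilon_\omega(x).
\]
Use $\|\Phi(x)\|^2\le2$ up to a negligible term, and then \eqref{eq:t1}, \eqref{eq:t2} and Lemma \ref{lem:sketch}(iii).

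\emph{Bias.} Lemma \ref{lem:solver} and $\E\|S\|^2\le1$ give $\|\bar F-\E[Sa]\|_\rho\le CN^{-2}$. Also $f_\star-\E[Sa]=\Lambda f_\star$, where $\Lambda=\E[\lambda(L_\Phi+\lambda)^{-1}]$. Fix an orthonormal eigenbasis of $L$. Changing the sign of one basis vector preserves the joint law of the $g_i$, so $\Lambda$ is diagonal in this basis. By Lemma \ref{lem:sketch}(i),
\[
0\preceq\Lambda\preceq2\lambda(L+\lambda)^{-1}+e^{-ck}I .
\]
Both operators are diagonal, so we may compare them entry by entry. This gives $\|\Lambda f_\star\|_\rho\le2R\lambda^r+Re^{-ck}$, and the first claim follows.
\end{proof}

\subsubsection{Fitting the teachers' labels}

\begin{proof}[Proof of Proposition \ref{prop:refine}]
\emph{Construction.} List the available samples in path order. A \emph{cell} is a run of $(2K+1)q_1$ consecutive samples in this list. Its first $2Kq_1$ samples train a teacher $F$, with a sketch used by no other cell. Its last $q_1$ inputs receive the labels $z=F(x)-Z(x)$. Cells are disjoint runs, so each edge of the path is used by at most one of them. Training all the teachers, and passing their coefficients to the agents that need them, therefore costs $Ck\log N$ bits per edge.

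Let $J=\lceil N\lambda/B\rceil$ and $q=Jq_1$. By \eqref{eq:params}, $N/\theta\le q\le4N/\theta$ and $q\tau\ge\sqrt d$. Run the solver with a new sketch $\Phi$, penalty $\tau$ and batch size $q$, and broadcast its output $\hat a$. Each labelled batch consists of the labelled inputs of $J$ new cells. This costs a further $Ck\log N$ bits per edge. The total number of samples used is $K(2K+2)q\le8K(K+1)N/\theta$.

\emph{Decomposition.} Lemma \ref{lem:solver} applies with $\mathcal F=\sigma(u,s,\xi,\Phi)$, $h=\bar F-Z$ and $a=a_\tau(h)$. Indeed the cells are i.i.d.\ and independent of $\mathcal F$, the labels are moderate, and $\E z^2\le C\theta\le N$ by Lemma \ref{lem:teacher}. We have
\begin{equation}\label{eq:decomp}
Z+S\hat a-f_\star=(\bar F-f_\star)-(h-Sa)+S(\hat a-a).
\end{equation}
Lemma \ref{lem:teacher} bounds the first term.

\emph{Approximation.} Write $h=(\bar F-f_\star)+f_{\omega_\star-u}-s\xi$. The sketch is independent of $(u,s,\xi)$. Applying \eqref{eq:ridge} and Lemma \ref{lem:sketch} to each summand gives
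\begin{equation}\label{eq:approx}
\E\|h-Sa\|_\rho^2\le C\big(N^{-\alpha}+\tau\,\E\|u-\omega_\star\|^2+\tau k\,\E s^2\big).
\end{equation}

\emph{Estimation.} Let $\zeta_l=F_l-\bar F$, where $F_l$ is the teacher of the $l$-th cell of a batch. Then $\Xi=\Xi'+\Xi''$, where
\[
\Xi'=\frac1q\sum_{t=1}^q(h-Sa)(x_t)\Phi(x_t)-\tau a,\qquad\Xi''=\frac1q\sum_{l=1}^J\ \sum_{t\in\text{cell }l}\zeta_l(x_t)\Phi(x_t).
\]
Given $\mathcal F$, the vector $\Xi'$ is a centred i.i.d.\ average. So, up to a negligible term,
\[
\E\|\Xi'\|^2_{\Sigma_\tau^{-1}}\le\frac2{q\tau}\,\E\|h-Sa\|_\rho^2\le2\,\E\|h-Sa\|_\rho^2 .
\]
In $\Xi''$ the cells contribute independent centred vectors given $\mathcal F$. Expand the square within one cell. Each of the $q_1$ diagonal terms has mean at most
\[
\sup_x\operatorname{Var}F(x)\cdot\E\Tr(\Sigma\Sigma_\tau^{-1})\le k\sup_x\operatorname{Var}F(x).
\]
Each off-diagonal term has mean $\E\|S^*\zeta_l\|^2_{\Sigma_\tau^{-1}}\le\E\|\zeta_l\|_\rho^2$. By Lemma \ref{lem:teacher},
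\[
\E\|\Xi''\|^2_{\Sigma_\tau^{-1}}\le\frac kq\cdot\frac{C\theta d}B+\frac1J\cdot\frac{C\theta\lambda d}B\le\frac{C\theta^2d}N=C\theta^2N^{-\alpha}.
\]
Since $\|S(\hat a-a)\|_\rho\le\|\hat a-a\|_{\Sigma_\tau}$, the claim follows from Lemma \ref{lem:solver}, \eqref{eq:decomp} and \eqref{eq:approx}. No constant in this proof depends on $A_1$ or $\mu_0$.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\emph{Allocation of samples.} The network contains $n\lfloor m/m_0\rfloor\ge N/(2m_0)$ disjoint blocks. Since $2r+\gamma>1$, we have $j_0m_0\le N/2$ for large $N$. So we can reserve one block for each stage and keep at least $N/2$ other samples. Stage $j$ runs Proposition \ref{prop:refine} with $\theta_j=32K(K+1)j^2$, which is at most $\sqrt d$ for large $N$. The stages need at most $\sum_jN/(4j^2)\le N/2$ samples in all, so they can use disjoint sets. The cost per edge is $Cj_0k\log N\le CB\log^2N$ bits.

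\emph{The ideal run.} Suppose first that every agent is handed the leader's $Z$ at every stage. The subspaces $\Pi_v$ then play no role, and $f^{(j+1)}$ depends only on the samples and randomness of earlier stages. So the independence hypotheses of Propositions \ref{prop:fit} and \ref{prop:refine} hold. Let $\varepsilon_j=\E\|f^{(j)}-f_\star\|_\rho^2$.

We have $ks^2\le4k/N^2+4\Delta^2/\log N$ and $\bar\beta^{2r-1}\le A_1\beta^{2r-1}\log N$. For $\log N\ge8$, Proposition \ref{prop:fit} and \eqref{eq:params} give
\[
\tau k\,\E s^2\le CA_1N^{-\alpha}+\tau\,\E\|u-\omega_\star\|^2,\qquad
\tau\,\E\|u-\omega_\star\|^2\le CN^{-\alpha}+\frac{\varepsilon_{j+1}}{4A_2}.
\]
Proposition \ref{prop:refine} then yields
\[
\varepsilon_j\le CA_1j^4N^{-\alpha}+\tfrac12\varepsilon_{j+1}.
\]
Since $\varepsilon_{j_0+1}\le R^2$ and $\sum_jj^42^{-j}<\infty$, we obtain $\varepsilon_1\le CA_1N^{-\alpha}+R^2/N$.

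\emph{The actual run.} It coincides with the ideal run until the first decoding error. By Proposition \ref{prop:agree}, the two differ with probability at most $j_0N^{3-A_1/18}$. In every case the output is $\hat f_v=Z_v+S\hat a\in\overline H_\rho$, and clipping ensures $\|\hat a\|\le N^C$. Hence $\E\|\hat f_v-f_\star\|_\rho^4\le N^{C_1}$, with $C_1$ independent of $A_1$. Choose $A_1=18(C_1+6)$. By Cauchy--Schwarz, decoding errors add at most $1/N$ to the risk.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:general}]
For $1\le n'\le n$, cut the path into arcs of between $n'$ and $2n'-1$ agents. Run the protocol of Theorem \ref{thm:main}(a) separately on each arc. Every agent then has risk at most $C(n'm)^{-\alpha}$.

Write $B'=B(n',m)$. Doubling $n'$ changes $B'$ by at most a constant factor, and $B'\ge(n'm)^{\gamma/(2r+\gamma)}$. So the cost per tree edge is at most $C_2B'\log^2(2B')$ for a constant $C_2$. The cost is zero if $n'=1$.

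Take the largest $n'\le n$ with $C_2B'\log^2(2B')\le b$, or $n'=1$ if there is none. If $n'=n$, we are done. Otherwise the inequality fails for $n'+1$, which implies $B'\ge cb/\log^2b$. The definition of $B'$ shows that $(n'm)^{-\alpha}$ equals one of the two terms of $\psi(B')$. Therefore
\[
(n'm)^{-\alpha}\le m^{-\alpha}\wedge\psi(B')\le C\big(m^{-\alpha}\wedge\psi(b/\log^2b)\big).\qedhere
\]
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We plant a rare input that points in the direction of $\omega_\star$. It makes the target smooth, but a given agent is likely not to see it.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}]
In a protocol of budget $b$, some agent $v$ receives a string $Y$ of at most $b$ bits in total.

\emph{The distributions.} Put
\[
\kappa=\tfrac12\wedge(c_\gamma/2)^{1/\gamma},\qquad p=\big\lceil16\,(b\vee m^{\gamma/(2r+\gamma)})\big\rceil,\qquad t=\kappa p^{-1/\gamma},\qquad\pi=\kappa/m,
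\]
and define $D>0$ by
\[
tD^2=\min\Big\{(R^2\wedge M)\,t\,(t+\pi)^{2r-1},\ \frac{Mp}{32m}\Big\}.
\]
For $\sigma\in\{\pm1\}^p$ let $w_\sigma=p^{-1/2}\sum_{i\le p}\sigma_ie_i$. Under $\rho_\sigma$, the input is $e_i$ with probability $t$ for each $i\le p$, is $w_\sigma$ with probability $\pi$, and is zero otherwise. The label takes the values $\pm\sqrt M$ and has conditional mean $\ip{Dw_\sigma}{x}$. This is well defined, since $pt+\pi\le1$ and $D\le\sqrt M$.

The moment condition is immediate. The vector $\omega_\star=Dw_\sigma$ is an eigenvector of $T$ with eigenvalue $t+\pi$, so the source condition holds. The capacity condition holds because
\[
\mathcal N(\mu)\le\frac{pt}{t+\mu}+\frac\pi{\pi+\mu}\le(pt^\gamma+\pi^\gamma)\mu^{-\gamma}\le c_\gamma\mu^{-\gamma}.
\]
Thus $\rho_\sigma\in\mathcal P$. Here $f_\star$ is the regression function, so the excess risk of an arbitrary $\hat f_v$ is $\|\hat f_v-f_\star\|_\rho^2$. If $\hat\sigma_i$ is the sign of $\hat f_v(e_i)$, then
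\begin{equation}\label{eq:hamming}
\|\hat f_v-f_\star\|_\rho^2\ge\frac{tD^2}p\,\#\{i:\hat\sigma_i\ne\sigma_i\}.
\end{equation}

\emph{Information.} Draw $\sigma$ uniformly. Let $\mathcal A$ be the event that no sample of agent $v$ comes from the component $w_\sigma$. It is independent of $\sigma$ and of the public randomness $\mathcal U$, and $\P(\mathcal A)\ge1-m\pi\ge1/2$. Condition on $\mathcal A$.

The inputs of $v$ are now independent of $\sigma$, and each is non-zero with probability at most $2pt$. The label of a non-zero input has Kullback--Leibler divergence at most $D^2/(pM)$ from an unbiased label. So the mutual information satisfies
\[
\mathrm I(\sigma;\mathbf z_v,\mathcal U,Y)\le\mathrm I(\sigma;\mathbf z_v)+b\log2\le\frac{2mtD^2}M+b\le\frac p8 .
\]
Let $P_i=\P(\hat\sigma_i\ne\sigma_i\mid\mathcal A)$. The $\sigma_i$ are independent, so Fano's and Pinsker's inequalities give $\sum_i2(1/2-P_i)^2\le p/8$. Hence the average of the $P_i$ is at least $1/4$. By \eqref{eq:hamming}, the risk of $v$, averaged over $\sigma$, is at least $tD^2/8$.

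\emph{The rate.} We have $p/m\ge m^{-\alpha}$. If $b\ge m^{\gamma/(2r+\gamma)}$, then $p\le17b$ and $t(t+\pi)^{2r-1}\ge c\,\psi(b)$. Otherwise $p\le17m^{\gamma/(2r+\gamma)}$ and $t(t+\pi)^{2r-1}\ge t^{2r}\ge c\,m^{-\alpha}$. In both cases
\[
\mathcal R_G(m,b)\ge c\min\{m^{-\alpha},\psi(b)\}.
\]
Finally, one agent holding all $N$ samples can simulate any protocol. The same argument with $(m,b)$ replaced by $(N,0)$ gives $\mathcal R_G(m,b)\ge cN^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $b'=b\vee3$. Theorem \ref{thm:general} gives $c\min\{m^{-\alpha},\psi(b')\}\le C'N^{-\alpha}$. If $cn^\alpha>C'$, this forces $\psi(b')\le(C'/c)N^{-\alpha}$. The two terms of $\psi$ then give, for some $c'>0$,
\[
b'\ge c'N^{\gamma/(2r+\gamma)}\qquad\text{and}\qquad b'\ge c'N^{\gamma/(2r+\gamma)}\big(N^{1/(2r+\gamma)}/m\big)^{\gamma(2r-1)}.
\]
So $b'\ge c'B$. If $n_0$ is large enough, then $c'B>3$, and hence $b=b'$.
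\end{proof}

\subsection{Useful inequalities}\label{sec:tools}

\begin{lemma}[{\cite[Theorem 7.7.1]{T15}; see \cite{M17} for Hilbert spaces}]\label{lem:bernstein}
Let $X_i$ be finitely many independent centred self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le\delta$ and $\sum_i\E X_i^2\preceq W$. For $t\ge\|W\|^{1/2}+\delta/3$,
\[
\P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le8\,\frac{\Tr W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+\delta t/3}\Big).
\]
\end{lemma}

\begin{lemma}[\cite{KL17}]\label{lem:KL}
Let $Y_1,\dots,Y_k$ be i.i.d.\ centred Gaussian elements of a separable Hilbert space with covariance $W$, where $\|W\|\le1$. There is a universal constant $C$ such that, for $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Big\|\frac1k\sum_iY_i\otimes Y_i-W\Big\|\le C\Big(\sqrt{\frac{\Tr W+t}k}+\frac{\Tr W+t}k\Big).
\]
\end{lemma}

\begin{lemma}[{Poisson matching, \cite[Definition 1 and Lemma 1]{LA21}}]\label{lem:poisson}
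Let $P_0$ be a $\sigma$-finite base measure on a Polish space. Let $(U_i,t_i)_i$ be a Poisson process whose intensity is the product of $P_0$ and Lebesgue measure on $[0,\infty)$. To a probability measure $P\ll P_0$, associate the point $U_P=U_i$ that minimises $t_i\big/\frac{dP}{dP_0}(U_i)$. Then $U_P\sim P$. For every probability measure $Q\ll P_0$, almost surely,
\[
\P(U_Q\ne U_P\mid U_P)\le\frac{dP/dP_0}{dQ/dP_0}(U_P).
\]
\end{lemma}

\end{document}
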